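# Approximately Optimal Derivation Strategies for Redundant Disjunctive Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge base is "redundant" if different chains of rules can lead to the same subgoal. Finding the derivation strategy of least expected cost is then NP-hard. This paper studies how well that strategy can be approximated, for non-recursive disjunctive knowledge bases whose rules and retrievals may fail independently. For every fixed depth $d$, we give a randomized polynomial-time strategy whose expected cost is within a factor $O(d\log K)$ of the best adaptive strategy, where $K$ is the number of derivations. The factor is $O(d)$ if some derivation of the goal cannot fail. Both factors are optimal up to absolute constants, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. They persist, with a small additive error, when the probabilities must be learned from training queries. For graphs with $m$ arcs and arbitrary depth, we obtain a polylogarithmic factor in quasi-polynomial time if each derivation has polylogarithmically many fallible steps. Without that restriction, even $2^{(\log m)^{1-\epsilon}}$ is unattainable in quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms.

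## 1 Introduction

A backward chaining system must repeatedly decide which rule or retrieval to try next. This decision is well understood when the rules form a disjunctive tree: each branch can be rated on its own, and the best-rated branch goes first [Gar73, SK75, Smi89, GB91]. It is much harder when branches merge. Work done on one branch then changes the value of the others, and the optimal strategy is NP-hard to find [Gre91]. This paper shows that, at any fixed depth, the number of merges does not matter: the attainable approximation factor is governed by the length and the number of the derivations.

The rest of this section gives the framework and reviews earlier work. Section 2 defines the task and states the main results. Section 3 presents the strategy and proves its guarantee. Section 4 treats unknown probabilities, long derivations and lower bounds. Two constructions are deferred to the appendices.

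**Framework:** We use the model of Greiner and Orponen [GO91], restricted to non-recursive *disjunctive* knowledge bases, in which each rule has one antecedent. Consider the rules

| | |
|---|---|
| $R_1$ | `Staff(x)` ⇒ `Access(x, Lab)` |
| $R_2$ | `Insured(x)` ⇒ `Access(x, y)` |
| $R_3$ | `Manager(x)` ⇒ `Staff(x)` |
| $R_4$ | `Manager(x)` ⇒ `Insured(x)` |

together with a database of `Staff`, `Insured` and `Manager` facts. The inference graph has a node for each subgoal, and an arc for each rule and each retrieval. An `Access` query reduces to the `Manager` subgoal by two routes, so this graph is not a tree.

Any retrieval may fail. A rule may fail too: $R_1$ is "blocked" unless the query concerns the lab. The process pays for each arc it attempts, and can attempt only arcs that leave subgoals it has already reached. A good strategy must adapt to what it sees. (If it has reached `Manager` through $R_1$ and $R_3$, it has no use for $R_4$.)

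Greiner and Orponen reduce the problem of learning a good strategy for such a graph to that of approximating the optimal strategy for known probabilities [GO91, Subsection 4.2]. They give an approximation algorithm for one class of four-layer graphs, in which only retrievals can fail. Its factor is a harmonic number divided by the probability that every retrieval fails, and so can be exponentially large.

Later work has left the general case open. For the related Pandora's box problem, [BFLL20] gives an optimal policy under tree constraints and a small constant hardness factor under acyclic constraints. The policy of [CPW+25] for exploring a graph from its frontier is proved optimal on forests. Greedy methods for stochastic covering and connectivity testing [GK11, DHK16, FFX+17] assume that every test is available from the start. Algorithms for directed Steiner trees [Zel97, CCC+99, CP05, GLL19] do pay to reach each arc, but their arcs never fail. We know of no earlier nontrivial guarantee for general acyclic graphs whose intermediate arcs can be blocked.

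## 2 The Task

Each instance consists of

- a directed acyclic **inference graph** $G$ with $m\ge2$ arcs, a root $r$ and a success node $t\ne r$, in which every node and arc lies on a path from $r$ to $t$ (parallel arcs are allowed, and several success nodes can be merged into one);
- a positive rational **cost** $c(a)$ for each arc, with sum $C$ and minimum $c_{\min}$;
- a set of **blockable** arcs, and a vector $P$ giving the probability $p_a$ that each is open. All other arcs have $p_a=1$.

A **context** $\omega$ says which blockable arcs are open. The arcs are independent. We write $R(\omega)$ for the set of nodes that can be reached from $r$ along open arcs.

A **strategy** begins with only $r$ reached. At each step it stops, or attempts a new arc $a$ whose tail has been reached. It then pays $c(a)$, learns whether $a$ is open and, if so, reaches the head of $a$. Its choices may depend on all earlier outcomes and on private coins. It is **complete** if it reaches $t$ in every context with $t\in R(\omega)$, whatever its coins. We write $E_P[\Theta]$ for the expected cost of $\Theta$, and $\mathrm{OPT}(G)$ for the least expected cost of a complete strategy. Some deterministic strategy attains this minimum.

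A **derivation** is a path from any node to $t$, including the one-node path $t$. The **depth** $d$ is the largest number of arcs in a derivation. The number of derivations is $K\le(m+1)^d$. The graph has a **default** if some path from $r$ to $t$ has no blockable arc. (A default may be very expensive. It can model a fallback procedure, or a penalty for giving up.) Logarithms are to base 2.

**Theorem 1 (Approximation).** *Let $k=1$ if $G$ has a default, and $k=K$ otherwise. The randomized strategy* SEARCH *of Section 3 is complete, and*
$$E_P[\text{SEARCH}]\;\le\;\alpha\cdot \mathrm{OPT}(G),\qquad \alpha=104\,d\,(8+\log k).$$
*Its running time is $(mk)^{O(d)}$ times a polynomial in the input length.*

**Theorem 2 (Lower Bounds).**

*(a) There is an absolute constant $\kappa>0$ with the following property. For every fixed $d>64$, it is NP-hard to approximate $\mathrm{OPT}$ within $d/64$ on graphs of depth $d$ with a default, and within $\kappa\, d\log K$ on general graphs of depth $d$.*

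*(b) Suppose NP does not have quasi-polynomial time algorithms, and fix $0<\epsilon<1\le q$. No quasi-polynomial time algorithm approximates $\mathrm{OPT}$ within $2^{(\log m)^{1-\epsilon}}$. Nor does one approximate it within $(\log m)^{q-\epsilon}$ on graphs of depth at most $(\log m)^q$. Both statements hold for graphs with a default.*

*Under the randomized versions of the hypotheses, the same bounds hold, up to constant factors, for the expected cost of strategies that run in the respective time bounds.*

**Notes:**

[1] SEARCH runs in polynomial time for each fixed depth, and in quasi-polynomial time for polylogarithmic depth. We treat the toss of a biased coin as one step.

[2] On the four-layer graphs of [GO91], the factor is $O(\log m)$ for all probabilities.

[3] SEARCH deliberates between attempts. This counts toward its running time, but not toward its cost. If only arcs into $t$ are blockable, the deliberation can be done in advance: running SEARCH once with all those arcs blocked yields a random fixed ordering with the same expected cost.

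## 3 The SEARCH Algorithm

The algorithm puts a price on progress. It attempts an arc only if the progress expected from searching beneath that arc would pay for the arc. Each unit of progress is used to pay for at most $d$ arcs, which bounds the cost. The main point is that this local rule gains at least as much as any adaptive strategy could gain net of its costs.

### 3.1 Definitions

- A **state** $\sigma$ records the outcomes of the arcs attempted so far, and the set $S$ of reached nodes. Given $\sigma$, the other arcs are still independent, with their original probabilities. Let $p_a^\sigma$ be the probability that $a$ is open given $\sigma$.

- An arc is **live** for $S$ if its tail is in $S$ and its head has a derivation that avoids $S$. The search is **finished** if $t\in S$ or every live arc has been attempted. In the second case every live arc is blocked. As every path from $r$ to $t$ then contains a live arc (the one leaving its last node in $S$), it follows that $t\notin R(\omega)$.

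- We select $k$ derivations: just the one-node path $t$ if $G$ has a default, and all derivations otherwise. The **progress** $F(S)$ is the number of selected derivations that contain a node of $S$. This is a coverage function with values in $\{0,\dots,k\}$, computable in polynomial time by counting paths. The **gain** of a procedure is the amount by which it increases $F(S)$.

- Let $\gamma=1/(16m)$. At **price** $\rho>0$, the **charge** of an arc is
$$\theta_a=c(a)/\rho+\gamma .$$

- An **excursion** from $v\in S$ is a strategy, not necessarily complete, that starts with only $v$ reached. It is charged $\theta_a$ for each arc it attempts, even if the outcome is already recorded. If $W$ is the set of nodes it reaches, its **profit** in state $\sigma$ is
$$\mathbb E[\,F(S\cup W)-F(S)-\text{total charge}\mid\sigma\,].$$
Let $V(v,\sigma)$ be the largest profit of an excursion from $v$. Then $0\le V(v,\sigma)\le k$, and a deterministic excursion attains it.

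Excursions are used only in the analysis.

### 3.2 Basic Algorithm

Put $T=8mk^2/\gamma^2$ and $J=\lceil 32(k/\gamma)^2\ln(8kT^d)\rceil$.

```
TRY(a)
    Attempt a, unless its outcome is already recorded.
    If a is open, call EXPLORE(head of a).

EXPLORE(v)
    If v = t, return.  Otherwise repeat T times:
        Pick an arc a leaving v, uniformly at random.
        Simulate TRY(a) J times from the current state.
        If the average simulated gain is at least θ_a/4, call TRY(a).

SEARCH
    For j = 0, 1, 2, ..., until the search is finished:
        Set the price to ρ_j = 2^j c_min / k.
        Call EXPLORE(r).
        Sweep: with a budget of ρ_j, attempt new live arcs one at
            a time, as long as one fits in the remaining budget.
```

A *simulation* runs TRY$(a)$, with all its nested calls and simulations, on a private copy of the state. It uses private coins for the outcomes of new arcs. It therefore attempts no real arc, and its gain has exactly the distribution of the gain of a real call. Let $\mu(a,\sigma)$ be the mean of this gain.

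Gains lie in $[0,k]$ and $\theta_a\ge\gamma$. Hoeffding's inequality thus shows that the test in EXPLORE satisfies
$$
\begin{aligned}
\mu(a,\sigma)\ge\theta_a/2&\;\Longrightarrow\;\Pr[a\text{ passes}]\ge 1/2,\\
\mu(a,\sigma)<\theta_a/8&\;\Longrightarrow\;\Pr[a\text{ passes}]\le 1/(8kT^d).
\end{aligned}\tag{1}
$$

The real search stops as soon as it reaches $t$. The analysis lets the current call to EXPLORE run to its end, which can only add cost.

### 3.3 Proofs

The first lemma shows that $F$ measures progress toward both possible answers.

**Lemma 3.1 (Progress).** *Let $\Theta$ be a complete deterministic strategy, and $\omega$ a context.*

*(a) The set $S^*$ that $\Theta$ reaches in $\omega$ has $F(S^*)=F(R(\omega))$.*

*(b) If $r\in S\subseteq R(\omega)$, $t\notin S$ and $F(S)=F(R(\omega))$, then every arc that is live for $S$ is blocked in $\omega$, and $\Theta$ attempts it.*

*Proof.* If $t\in R(\omega)$, then $t\in S^*$, which gives (a). Part (b) is then vacuous, as the one-node derivation counts in $F(R(\omega))$ but not in $F(S)$. So assume $t\notin R(\omega)$. There is then no default, and all derivations are selected.

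Let $Q$ be a derivation whose first node is in $R(\omega)$ and whose other nodes are not. We claim that $\Theta$ attempts the first arc of $Q$. It cannot attempt any other arc of $Q$. If it omitted the first as well, it would behave identically in the context obtained by opening every arc of $Q$. It would then miss a solution, contradicting completeness.

For (a), take a derivation that meets $R(\omega)$, and apply the claim from its last node in $R(\omega)$. That node must be in $S^*$.

For (b), the head of a live arc has a derivation that avoids $S$. Since $S\subseteq R(\omega)$ and $F(S)=F(R(\omega))$, this derivation avoids $R(\omega)$. So the arc is blocked, and the claim applies. □

The next two lemmas hold at any fixed price.

**Lemma 3.2 (Searching First).** *Suppose some searching takes the state $\sigma$ to a random state $\sigma'$, with reached set $S'$. For every $v\in S$,*
$$V(v,\sigma)\;\le\;\mathbb E[F(S')-F(S)]+\mathbb E[V(v,\sigma')].$$

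*Proof.* Run an optimal deterministic excursion for $\sigma$ in the same context. Since $F$ is monotone,
$$F(S\cup W)-F(S)\le [F(S')-F(S)]+[F(S'\cup W)-F(S')].$$
Conditioned on the search leading to $\sigma'$, the expectation of the last bracket minus the charge is the profit of that excursion in $\sigma'$. This is at most $V(v,\sigma')$. □

For an arc $a=(v,w)$, let $\sigma_a$ be the state obtained by recording $a$ as open and adding $w$ to $S$. Define
$$U(a,\sigma)=p_a^\sigma\,\bigl(F(S\cup\{w\})-F(S)+V(w,\sigma_a)\bigr),$$
with $U(a,\sigma)=0$ if $p_a^\sigma=0$.

**Lemma 3.3 (Splitting an Excursion).** *If $V(v,\sigma)>0$, then some arc $a$ leaving $v$ has $U(a,\sigma)>\theta_a$.*

*Proof.* Let $\pi$ be an optimal deterministic excursion. As it runs, we color arcs and nodes:

- An attempted arc $a$ leaving $v$ gets its own color, $a$.
- Any other attempted arc gets the color of its tail.
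- A node other than $v$ gets the color of the arc through which $\pi$ first reaches it.

Each attempted arc has one color, *known before its outcome is seen*. Let $N_a$ be the set of nodes of color $a$. As $F$ is a coverage function and $v\in S$,
$$F(S\cup W)-F(S)\le\sum_a\,[F(S\cup N_a)-F(S)].\tag{2}$$

Define a randomized excursion $\pi_a$ as follows. It follows $\pi$, but really attempts only the arcs of color $a$. For each other arc $e$, it gives $\pi$ the outcome of a private coin of bias $p_e^\sigma$. This is legal, because a node of color $a$ is reached from $v$ by open arcs of color $a$.

The arcs are independent and none is attempted twice. Hence the colored run seen by $\pi_a$ has the same distribution as a true run of $\pi$. In that run, $\pi_a$ is charged for exactly the arcs of color $a$, and reaches at least $N_a$. By (2), the profits of the $\pi_a$ sum to at least the profit of $\pi$. So some $\pi_a$ has positive profit.

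Fix its private coins so that its profit remains positive. It must then begin by attempting $a=(v,w)$. If $a$ is blocked, it attempts nothing more. If $a$ is open, the rest is an excursion from $w$. Its profit is therefore at most $U(a,\sigma)-\theta_a$. □

**Lemma 3.4 (Gain of EXPLORE).** *In any state $\sigma$ with $v\in S$, the expected gain of* EXPLORE$(v)$ *is at least $V(v,\sigma)-\gamma/2$.*

*Proof.* We use induction in reverse topological order. The claim holds for $t$, as $V(t,\sigma)=0$. For any other $v$, the induction hypothesis gives
$$\mu(a,\sigma')\ge U(a,\sigma')-\gamma/2$$
for every arc $a$ leaving $v$ and every state $\sigma'$ in which $v$ is reached.

Let $\sigma_i$ be the state before round $i$ of the loop. If $V(v,\sigma_i)>0$, Lemma 3.3 provides an arc with
$$\mu(a,\sigma_i)\ge\theta_a-\gamma/2\ge\theta_a/2\ge\gamma/2 .$$
It is picked with probability at least $1/m$ and, by (1), passes with probability at least $1/2$. These events depend only on private coins. So the conditional expected gain of round $i$ is at least $\gamma/(4m)$.

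The total gain is at most $k$. Therefore $\sum_{i=1}^T\Pr[V(v,\sigma_i)>0]\le4mk/\gamma$, and some fixed $i$ has
$$\Pr[V(v,\sigma_i)>0]\le\frac{4mk}{\gamma T}=\frac{\gamma}{2k}.$$
For this $i$ we have $\mathbb E[V(v,\sigma_i)]\le\gamma/2$. By Lemma 3.2, the rounds before $i$ already have the required expected gain. □

Notice that the error $\gamma/2$ does not grow with the depth.

**Lemma 3.5 (Cost of EXPLORE).** *In any state, if* EXPLORE$(r)$ *has expected gain $g$, then its expected cost is at most $\rho\,(8dg+1)$.*

*Proof.* The cost is at most $\rho$ times the sum of $\theta_a$ over all real calls TRY$(a)$. Call such a call *sound* if $\theta_a\le8\mu(a,\sigma)$ in the state $\sigma$ where it begins.

Given the history up to the start of a call, its expected gain is $\mu(a,\sigma)$. So the expected sum of $\theta_a$ over sound calls is at most 8 times the expected sum of the gains of all real calls. Calls nest at most $d$ deep, and calls at the same nesting level are disjoint in time. That last expectation is therefore at most $dg$.

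Outside simulations there are at most $T+\dots+T^d\le2T^d$ tests. By (1), each produces an unsound call with probability at most $1/(8kT^d)$. Any arc that passes has $\theta_a\le4k$. Unsound calls thus contribute at most 1 in expectation. □

**Proof of Theorem 1.** A sweep with budget at least $C$ finishes the search. So SEARCH is complete, and has at most $\log(kC/c_{\min})+2$ phases. Each call to EXPLORE makes at most $T(J+1)=(mk)^{O(1)}$ direct calls to TRY, real or simulated, and the recursion has depth at most $d$. This gives the time bound.

Let $X=X(\omega)$ be the cost of an optimal complete deterministic strategy $\Theta^*$. It must attempt some arc, so $X\ge c_{\min}=k\rho_0$. Define:

- $u_j$, the probability that phase $j$ is run;
- $\Delta_j$, the value of $F(R(\omega))-F(S)$ just after EXPLORE in phase $j$, or 0 if that phase is not run;
- $D_j=\mathbb E[\Delta_j]$, with $D_{-1}=k$;
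- $z_j=\mathbb E\bigl[\min(X/\rho_j,\,k)\cdot\mathbf 1[X>\rho_j/16]\bigr]$.

*The cost of a phase.* The gain in phase $j\geq 1$ is at most $\Delta_{j-1}$, and in phase 0 it is at most $k$. By Lemma 3.5, and counting the sweep, phase $j$ has expected cost at most
$$\rho_j\,(8dD_{j-1}+2u_j).\tag{3}$$

*What a phase leaves undone.* Let $\sigma$ be the state at the start of phase $j$. Consider the excursion from $r$ that runs $\Theta^*$ from its beginning, and quits just before its cost would exceed $k\rho_j$. Its charge is at most $\min(X/\rho_j,k)+m\gamma$. By Lemma 3.1(a), it gains $F(R(\omega))-F(S)$ unless $X>k\rho_j$, in which case it falls short by at most $k$. Hence
$$V(r,\sigma)\ge\mathbb E\bigl[F(R(\omega))-F(S)-2\min(X/\rho_j,k)\mid\sigma\bigr]-m\gamma .$$
Since $m\gamma+\gamma/2\le1/8$, Lemma 3.4 gives
$$\mathbb E[\Delta_j\mid\sigma]\le2\,\mathbb E[\min(X/\rho_j,k)\mid\sigma]+1/8.$$
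Contexts with $X\le\rho_j/16$ contribute at most $1/8$ to the first term. Averaging over the runs that reach phase $j$,
$$D_j\le u_j/4+2z_j.\tag{4}$$

*When a phase finishes.* Suppose $\Delta_j=0$ and $X\le\rho_j$. Either $t\in S$, or Lemma 3.1(b) shows that the live arcs are all blocked and cost at most $\rho_j$ in total. In both cases the phase finishes the search. Since $\Delta_j$ is a nonnegative integer,
$$u_{j+1}\le D_j+\Pr[X>\rho_j]\le D_j+z_j.\tag{5}$$

*Summing.* Write $\bar u,\bar D,\bar z$ for the sums over $j\ge0$ of $\rho_ju_j$, $\rho_jD_j$ and $\rho_jz_j$. For a fixed $X$, at most $\log k+5$ prices lie in $[X/k,16X)$, and each contributes $X$ to $\bar z$. The smaller prices contribute at most $2X$ together. So
$$\bar z\le(\log k+7)\,\mathrm{OPT}(G).$$
By (5) and (4),
$$\bar u\le\rho_0+2(\bar D+\bar z)\le\rho_0+\bar u/2+6\bar z .$$
As $\bar u$ is finite, $\bar u\le2\rho_0+12\bar z$, and then $\bar D\le\rho_0/2+5\bar z$. By (3), the total expected cost is at most
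$$8d(k\rho_0+2\bar D)+2\bar u\;\le\;20d\,k\rho_0+104d\,\bar z\;\le\;\alpha\cdot\mathrm{OPT}(G).\qquad\square$$

## 4 Extensions and Limits

### 4.1 Unknown Probabilities

Suppose we know $G$ but not $P$. We draw $M$ independent training queries and search each exhaustively. This reveals only the arcs whose tails are in $R(\omega)$. Let $\hat p_a$ be the fraction of the observations of $a$ in which it was open, or 1 if there were none. The argument below rests on an observation of [GO96]: an arc that is seldom observed also seldom affects the cost.

**Theorem 3 (Learning).** *Let $\epsilon>0$ and $0<\delta<1$, let $\alpha$ be as in Theorem 1, and take $M=\lceil((\alpha+1)mC/(\epsilon\delta))^2\rceil$. Let $\Theta$ be* SEARCH *run with the estimates $\hat P$. Then $\Theta$ is complete and, with probability at least $1-\delta$ over the training queries,*
$$E_P[\Theta]\le\alpha\cdot\mathrm{OPT}(G)+\epsilon .$$

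*Proof.* Completeness does not depend on the probabilities. Let $s_a$ be the probability, under $P$, that the tail of $a$ is in $R(\omega)$. This event is independent of the outcome of $a$. Put $\tau=\sum_as_a|p_a-\hat p_a|$.

Couple contexts drawn from $P$ and $\hat P$ arc by arc, so that they differ on $a$ with probability $|p_a-\hat p_a|$. With probability at least $1-\tau$, they agree on every arc whose tail is reachable in the first context. Every strategy then behaves identically in both. So the expected costs of any strategy under $P$ and $\hat P$ differ by at most $C\tau$. Applying this to $\Theta$ and to $\Theta^*$, and Theorem 1 to $\hat P$, gives
$$E_P[\Theta]\le\alpha\cdot\mathrm{OPT}(G)+(\alpha+1)C\tau.$$

The number $n_a$ of observations of $a$ is binomial with parameters $M$ and $s_a$. Given $n_a$, the expected error of $\hat p_a$ is at most $(n_a+1)^{-1/2}$. For $s_a>0$ we have $\mathbb E[1/(n_a+1)]\le1/(Ms_a)$. Jensen's inequality now gives $\mathbb E[\tau]\le m/\sqrt M$, and Markov's inequality completes the proof. □

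### 4.2 Long Derivations

If we allow polylogarithmic losses, only the blockable arcs count toward the depth.

**Theorem 4 (Few Blockable Steps).** *Suppose each derivation has at most $b$ blockable arcs, where $b\ge1$. There is a complete randomized strategy with expected cost at most $b^2(\log m)^{O(1)}\,\mathrm{OPT}(G)$. The factor is $b\,(\log m)^{O(1)}$ if $G$ has a default. The running time is $2^{b^2(\log m)^{O(1)}}$ times a polynomial in the input length.*

*Proof.* Appendix A builds a graph $G'$ of polynomial size and depth $O(b\log^2m)$, with $\mathrm{OPT}(G')=O(\log^4m)\,\mathrm{OPT}(G)$. It has a default if $G$ does. Each complete strategy for $G'$ yields a complete strategy for $G$ of no greater cost. Apply Theorem 1 to $G'$, which has $2^{O(b\log^3m)}$ derivations. □

Theorem 2(b) shows that a polynomial dependence on $b$ is unavoidable. A recent conditional lower bound for directed Steiner trees [Bel26] suggests that the time cannot be made polynomial, even for $b=1$.

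### 4.3 Lower Bounds

In this subsection arcs may have cost zero, and all blockable arcs do. At the end we raise each zero cost to $1/m$. This does not lower OPT, and raises it by at most 1.

Define $\mathrm{rate}(G)$ as the largest $\lambda$ such that every strategy, complete or not, has expected cost at least $\lambda$ times its probability of reaching $t$. If $G$ has a default, then $\mathrm{OPT}(G)\ge\mathrm{rate}(G)$. Appendix B proves the following.

**Lemma 4.1 (Hard Graphs).** *For each fixed $h\ge1$, a polynomial-time reduction maps Boolean formulas to graphs $H$ of depth $h+3$ with a default, such that:*

- *if the formula is satisfiable, $\mathrm{OPT}(H)\le2(h+1)$;*
- *otherwise, $\mathrm{rate}(H)\ge(h+5)^2/32$.*

A graph with a default behaves much like a single unblockable arc. For such a graph $H$, let $G\circ H$ be the result of replacing each arc $a$ of $G$ that has positive cost by a fresh copy of $H$, with its costs multiplied by $c(a)$.

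**Lemma 4.2 (Substitution).** *If $H$ has a default, then*
$$\mathrm{OPT}(G)\,\mathrm{rate}(H)\le\mathrm{OPT}(G\circ H)\le\mathrm{OPT}(G)\,\mathrm{OPT}(H)$$
*and $\mathrm{rate}(G\circ H)\ge\mathrm{rate}(G)\,\mathrm{rate}(H)$.*

*Proof.* For the upper bound, run an optimal strategy for $G$, and cross each copy with an optimal strategy for $H$.

For the lower bounds, take any strategy $\Theta$ for $G\circ H$. Define a strategy $\Theta'$ for $G$ that draws the outcomes inside the copies privately and follows $\Theta$. It attempts an unreplaced arc when $\Theta$ does. It attempts a replaced arc when $\Theta$ first completes an open path across the corresponding copy. The two strategies reach the same nodes of $G$. Since every copy can be crossed in every context, $\Theta'$ is complete if $\Theta$ is.

Now fix the copy that replaces $a$, and regard all outcomes outside it as private coins. The attempts of $\Theta$ inside the copy form a strategy for $H$. Their expected cost is therefore at least $c(a)\,\mathrm{rate}(H)\Pr[\Theta'\text{ attempts }a]$. Unreplaced arcs are free, so summing over $a$ gives
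$$E[\Theta]\ge\mathrm{rate}(H)\,E[\Theta'].$$
Both lower bounds follow. □

**Proof of Theorem 2.** Let the formula have size $n$. We may assume that $H$ has at least $n$ arcs. Put $d_0=h+3$, $y=2(h+1)$ and $y'=(h+5)^2/32$, so that $y'/y>(h+9)/64$.

Let $H_1=H$ and $H_{L+1}=H_L\circ H$. The graph $H_L$ has a default, depth at most $d_0^L$, and size $n^{O(L)}$. By Lemmas 4.1 and 4.2, its optimum is at most $y^L$ if the formula is satisfiable, and at least $y'^L$ otherwise. After the zero costs are raised, the gap is still at least
$$\frac{y'^L}{y^L+1}>\Bigl(\frac{d_0}{64}\Bigr)^L.\tag{6}$$

*Part (a).* The first claim is (6) with $L=1$.

For the second we use the hardness of set cover [RS97, DS14]: there is a constant $c_0>0$ and a polynomial-time reduction taking a formula of size $n'$ to a set system and an integer $x$. The smallest cover has size at most $x$ if the formula is satisfiable, and at least $c_0x\log n'$ otherwise. We apply it to our formula, padded so that $n'$ exceeds the number of derivations in $H$.

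Let $G$ have an arc of cost 1 from $r$ to each set, and a free arc from each set to each of its elements. Each element has a free blockable arc to $t$, open with probability $1/(2e_0)$, where $e_0$ is the number of elements. With probability at least $1/2$ these arcs are all blocked, and a complete strategy must then reach every element. So $\mathrm{OPT}(G)$ lies between half the size of the smallest cover and that size.

By Lemma 4.2, the gap for $G\circ H$ is $\Omega(h\log n')$. This graph has depth $h+5$. It also has $\log K=O(\log n')$, with an absolute constant.

*Part (b).* First take $d_0=128$ and $L=\lceil(\log n)^{1/\epsilon}\rceil$. The size is quasi-polynomial in $n$, and $\log m=O(L^{1+\epsilon})$. The gap is at least $2^L$, which exceeds $2^{(\log m)^{1-\epsilon}}$ for large $n$.

Next take $d_0$ so large that $d_0/64\ge d_0^{\,1-\epsilon/(2q)}$, and let $L$ be the largest integer with $d_0^L\le(\log n)^q$. The depth is at most $(\log m)^q$, and $\log m=O(\log n\log\log n)$. The gap is $\Omega((\log n)^{q-\epsilon/2})$, which exceeds $(\log m)^{q-\epsilon}$ for large $n$.

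*Strategies.* In each construction the total cost is $n^{O(L)}$ (with $L=1$ in part (a)), and the thresholds are at least 1. So $n^{O(L)}$ simulated runs estimate the expected cost of a given strategy to within a small fraction of the lower threshold, with high probability. An efficient strategy that beat the gap by a constant factor would therefore decide satisfiability. □

## 5 Conclusion

This work draws on several lines of research. The model, and the plan of pairing estimated probabilities with an approximation algorithm, come from [GO91]. Theorems 1 and 3 carry out that plan, with a multiplicative guarantee, for every disjunctive inference graph of fixed depth.

EXPLORE descends from the recursive greedy algorithms for directed Steiner trees and walks [CCC+99, CP05], whose loss also grows additively with the depth. Those algorithms split a fixed optimal tree into subtrees. Here there is no fixed tree: the optimal strategy interleaves branches that share random arcs. Lemma 3.3 supplies the missing decomposition, using the standard device of simulating the other branches with private coins. Nested simulation appears in [KMN02], where the time is exponential in the number of decisions. Here it is exponential only in a function of the depth. The analysis by doubling phases follows [INZ16]. Counting paths as a measure of progress resembles [DHK16, FFX+17], although Lemma 3.1 lets us do without their count of cuts.

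The graph of Appendix B is a variant of the construction of Halperin and Krauthgamer [HK03], and the fixed-depth lower bounds rest on their idea. We prove it in the form that substitution needs. Amplifying a gap by substitution is familiar from [KMR97]. It leads here to a bound against quasi-polynomial time that has no counterpart for directed Steiner trees, which admit polylogarithmic factors in that time [CCC+99, GLL19].

In summary, for redundant disjunctive knowledge bases of fixed depth with independent arcs, the best efficient approximation factor is $\Theta(d\log K)$, or $\Theta(d)$ given a default, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have not treated conjunctive rules or correlated arcs. We also do not know whether a factor polynomial in $d$ and $\log m$ can be achieved in quasi-polynomial time when derivations have many blockable steps.

## A Shortening the Derivations

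Let $G$ have $n\le m+1$ nodes. Put $\Lambda=\lfloor\log n\rfloor+1$ and $\ell=2\Lambda^2+\Lambda$. The graph $G'$ has nodes $(v,i)$ for $0\le i\le\ell$, root $(r,0)$ and success node $(t,\ell)$. It has two kinds of arcs.

- Whenever $G$ has a path of unblockable arcs from $v$ to $u$, possibly empty, $G'$ has an unblockable arc from $(v,i)$ to $(u,i+1)$ for each $i<\ell$. Its cost is that of the cheapest such path.
- Each blockable arc $(u,w)$ of $G$ becomes one arc from $(u,\ell)$ to $(w,0)$, with the same cost and outcome.

Delete everything that is not on a path from the root to the success node. Replace zero costs by positive costs that sum to at most $c_{\min}\le\mathrm{OPT}(G)$.

The graph $G'$ is acyclic and has depth at most $(b+1)\ell+b$. It has a solution in exactly the contexts where $G$ does. A strategy for $G'$ can be followed in $G$ at no greater cost, by expanding each shortcut into its path.

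It remains to convert a complete deterministic strategy $\Theta$ for $G$ into one for $G'$. This must be done without knowing what $\Theta$ will do later.

As $\Theta$ runs, its reached nodes form a growing forest. A node first reached through an unblockable arc becomes a child of that arc's tail. All other reached nodes are roots. The *size* of a node is its current number of descendants, itself included.

For each $j<\Lambda$, we divide the nodes of size at least $2^j$ into downward *$j$-chains*. When a node attains size $2^j$, it extends its parent's $j$-chain if the parent is the last node of that chain. Otherwise it starts a new $j$-chain. Nodes that attain this size simultaneously are handled from the top down.

Number the nodes of each chain from 0. A *block* is either a single forest arc, or a part of a chain from position $x2^y$ to position $(x+1)2^y$, for integers $x\ge0$ and $0\le y<\Lambda$. Over the whole run, each forest arc belongs to at most $\Lambda^2+1$ blocks.

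We claim that the forest path from a root to any node is always a concatenation of at most $\ell$ blocks. Divide it into at most $\Lambda$ stretches, joined by single arcs, so that the sizes on each stretch lie in one range $[2^j,2^{j+1})$. A node in this range has never had two children of size at least $2^j$. So the stretch lies within one $j$-chain. By the usual dyadic decomposition of an interval, it consists of at most $2\Lambda$ blocks. This proves the claim.

The strategy for $G'$ follows $\Theta$, and does nothing when $\Theta$ attempts an unblockable arc. Suppose $\Theta$ attempts a blockable arc leaving $u$, and let $v$ be the root of $u$'s tree. The node $(v,0)$ has already been reached. The new strategy goes from $(v,0)$ to $(u,\ell)$ with one shortcut per block, padded with empty-path arcs, and then attempts the blockable arc. When $\Theta$ reaches $t$, it reaches $(t,\ell)$ in the same way.

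This strategy is complete. Each block is paid for at most once at each of the $\ell$ levels. So in every context its cost is at most $\ell(\Lambda^2+1)$ times that of $\Theta$, plus $c_{\min}$. □

## B Proof of Lemma 4.1

We reduce from *label cover*. An instance has two disjoint sets of variables, an alphabet $\Sigma$, and a multiset of constraints $e=(x,y,\pi_e)$. Here $x$ is in the first set, $y$ is in the second, and $\pi_e:\Sigma\to\Sigma$. Every variable occurs in some constraint. A labeling satisfies $e$ if $\pi_e$ maps the label of $x$ to the label of $y$.

For every $\eta>0$ there is a fixed $\Sigma$ and a polynomial-time reduction from satisfiability with the following properties [ALM+98, Raz98]. If the formula is satisfiable, some labeling satisfies every constraint. Otherwise no labeling satisfies more than a fraction $\eta$. We put
$$\lambda_i=(i+5)^2/32,\qquad\eta=1/(27\lambda_h^3).$$

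**The tree.** For each variable $x$, let $q_x$ be half the fraction of the constraints that contain it. Then $\sum_xq_x=1$. Build a tree of height $h$ in which each non-leaf node has one child $(x,s)$ for every variable $x$ and label $s$. The top node has weight 1. A child $(x,s)$ has $q_x$ times the weight of its parent.

**Patterns.** Mark nodes at random, starting by marking the top. Each marked non-leaf node independently draws a uniform constraint $e=(x,y,\pi_e)$ and a uniform function $g:\Sigma\to\{0,1\}$. It marks its children $(x,s)$ with $g(\pi_e(s))=1$, and its children $(y,s)$ with $g(s)=0$.

The set of marked leaves is the *pattern*. Let $\nu(I)$ be the probability of the pattern $I$. Fewer than $(2|\Sigma|)^h$ non-leaf nodes are marked, which is a constant. So all possible patterns and their probabilities can be listed in polynomial time.

**The graph.** A *module* contains the tree, with an arc from $r$ to its top. The arc into each tree node is unblockable, and its cost is that node's weight. The module also has a node for each nonempty pattern $I$, entered by free unblockable arcs from the leaves in $I$. This node has a free blockable arc to $t$, open with probability $\nu(I)$.

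The graph $H$ consists of $h$ modules sharing only $r$ and $t$, and an unblockable arc from $r$ to $t$ of cost $\lambda_h$. Its depth is $h+3$.

**Satisfiable formulas.** Take the subtree that uses only the labels of a satisfying labeling. It has weight 1 on each level, and so costs $h+1$. Each of its marked non-leaf nodes has exactly one marked child in it. So it meets every pattern.

Attempting this subtree and all the free arcs below it fails with probability $\prod_I(1-\nu(I))\le1/e$. Trying the modules in turn, and then the default, has expected cost at most
$$\frac{h+1}{1-1/e}+\lambda_he^{-h}\le2(h+1).$$

**Unsatisfiable formulas.** Let $Y$ be a subtree whose top node has height $i$. Let $w(Y)$ be its total weight divided by the weight of its top. Let $f(Y)$ be the probability that it contains a marked leaf of the full tree, given that its top is marked. We show by induction on $i$ that
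$$w(Y)\ge\lambda_i\bigl(f(Y)+f(Y)^2/4\bigr).\tag{7}$$
For $i=0$ this says $1\ge125/128$.

Let $i\ge1$, $\lambda=\lambda_{i-1}$ and $\psi(x)=x+x^2/2$. The function $\psi$ is increasing and convex on $[0,1]$, and satisfies
$$\psi(x+x'-xx')\le\psi(x)+\psi(x').\tag{8}$$
(To see this, bound the square of $x+x'-xx'$ by $(x+x')^2$.)

For each child $j$ of the top that lies in $Y$, let $w_j$ and $f_j$ be the values for the part of $Y$ at and below $j$. Then $w_j\ge1$, and by induction $w_j\ge2\lambda\,\psi(f_j/2)$.

Let $J_e$ be the set of these children whose variable occurs in $e$. Let $f_e$ be the value of $f(Y)$ conditioned on the top drawing $e$. Then
$$f(Y)=\mathbb E_e[f_e],\qquad w(Y)=1+\mathbb E_e\Bigl[\tfrac12\sum_{j\in J_e}w_j\Bigr].$$

Call $e$ *bad* if $|J_e|<3\lambda$ and $J_e$ contains children $(x,s)$ and $(y,\pi_e(s))$. Label each variable at random from its labels among the children in $Y$, if it has any. This satisfies each bad constraint with probability at least $1/(3\lambda)^2$. So the bad constraints form a fraction at most $9\lambda^2\eta$.

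For every other constraint we claim that
$$\tfrac12\sum_{j\in J_e}w_j\ge\lambda\,\psi(f_e).\tag{9}$$

If $|J_e|\ge3\lambda$, this holds because $w_j\ge1$ and $\psi\le3/2$.

Otherwise, group the children in $J_e$ by the bit of $g$ that they depend on. As $e$ is not bad, the children in a group are marked together. Each group is marked with probability $1/2$, independently of the others. A group yields no marked leaf of $Y$ with probability
$$\tfrac12\Bigl(1+\prod_j(1-f_j)\Bigr)\ge\prod_j(1-f_j/2),$$
by repeated use of $(1+xx')/2\ge(1+x)(1+x')/4$ on $[0,1]$. Hence $f_e\le1-\prod_{j\in J_e}(1-f_j/2)$. By (8) and the induction hypothesis,
$$\psi(f_e)\le\sum_{j\in J_e}\psi(f_j/2)\le\frac1{2\lambda}\sum_{j\in J_e}w_j,$$
which is (9).

Now average over $e$. The bad constraints lose at most $9\lambda^2\eta\cdot3\lambda/2\le1/2$. Writing $f=f(Y)$, convexity gives
$$w(Y)\ge\tfrac12+\lambda\,\psi(f).$$
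The right side, minus the right side of (7), equals
$$\tfrac12-(\lambda_i-\lambda)f+(\lambda/2-\lambda_i/4)f^2 .$$
This is nonnegative whenever $(\lambda_i-\lambda)^2\le\lambda-\lambda_i/2$. With $x=i+4$, that condition reads $(2x+1)^2\le16(x^2-2x-1)$, which holds for all $x\ge5$. This proves (7).

Finally, take any strategy for $H$, and let $Y$ be the random subtree that it reaches in one module. (Put $f(Y)=0$ if $Y$ is empty.) By (7), it pays at least $\lambda_hf(Y)$ in that module.

The strategy decides to attempt a blockable arc before seeing its outcome, and can attempt the arc of pattern $I$ only if $Y$ meets $I$. So it reaches $t$ through this module with probability at most
$$\sum_I\nu(I)\Pr[Y\text{ meets }I]=\mathbb E[f(Y)].$$
The default also costs $\lambda_h$ whenever it is used. Summing over the modules and the default gives $\mathrm{rate}(H)\ge\lambda_h$. □
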